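\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\VE}{\overline{\mathrm{VE}}}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\E}{\mathbb{E}}

\title{Known or Guessed: A Short Proof of Identifiability\\ for the Nondegenerate TDBench Reliability Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reliability analysis aims to separate what a vision-language model knows from what it guesses. TDBench does this by fitting a two-component mixture to three statistics: the mean accuracy over four rotated views, the rate at which all views are answered correctly, and the rate at which none is. Its main theorem states that the mixture is determined for almost all attainable statistics, and the argument passes through elimination and the discriminant of a cubic. We give a short proof of a stronger uniqueness statement, using only Rolle's theorem and linear algebra. For any number $n\ge3$ of conditionally independent views, \emph{every} mixture with positive weights and distinct accuracies in $[0,1]$ is determined, up to relabeling, by its three exact statistics, and it is never a multiple solution. The original theorem also asserts that an auxiliary cubic, which is not written out, has negative discriminant. We show that this holds for a suitable choice of cubic but fails almost everywhere for one obtained by elimination. For four views we also recover the parameters in closed form.
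\end{abstract}

\section{Introduction}
A correct answer on a multiple-choice benchmark may come from knowledge or from luck. To tell these apart, TDBench \citep{hou2025} poses each question under four rotations of a top-down image. It then infers the fraction $\theta$ of questions that a model knows, the accuracy $r$ on those questions, and the accuracy $g$ on the rest. These parameters, and the adjusted accuracy $\theta r$, can be interpreted only if the observed statistics determine them.

\citet[Appendix A]{hou2025} address this with their Generic Uniqueness theorem. They rewrite the model as two secant equations, solve the first implicitly for $r$, reduce the second to a cubic in $g$, and sketch a continuity argument for its number of real roots. However, the coefficients of the cubic are omitted, and the conclusion allows a null set of statistics on which uniqueness might fail.

We avoid solving the equations. Two competing mixtures involve at most four accuracies in total, and the statistics determine the mean of every function in a four-dimensional space. By Rolle's theorem, this space contains a function equal to $1$ at any chosen one of those accuracies and $0$ at the others. The two mixtures therefore put the same weight on each accuracy. Our contributions are as follows.

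\begin{itemize}
\item \textbf{A Short Proof with No Exceptional Set.} For $n\ge3$ views and all statistics generated by $0<\theta<1$ and $0\le g<r\le1$, we prove that the solution in $[0,1]^3$ is unique up to relabeling and has a nonsingular Jacobian. Sections~\ref{sec:zeros} and~\ref{sec:unique} contain the entire proof.
\item \textbf{A Correction Concerning the Cubic.} For $n=4$, we show that the negative-discriminant clause of the original theorem cannot hold for a cubic obtained by elimination. We give an explicit cubic in the variance of the mixture, whose largest root yields the parameters (Section~\ref{sec:locus} and Appendix~\ref{app:cubic}). The uniqueness proof does not use this material.
\end{itemize}

\section{Related Works}
\subsection{Binomial Mixtures}
\citet{blischke1962} estimated a mixture of two binomials from its first three factorial moments. \citet{teicher1963} showed that mixtures of $k$ binomials with $n\ge2k-1$ trials are identifiable from the full distribution of the number of successes. \citet{holzmann2006} treated the case in which zero counts are unobserved, and \citet{singh2026} studied what the count distribution identifies in pass@$k$ evaluation. In contrast, TDBench retains only three linear functions of a count distribution with four free probabilities, so identifiability from the full distribution does not settle the question. The argument of \citet{hou2025} is the only earlier one we know for these three statistics.

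\subsection{Chebyshev Systems}
A family of $k$ functions is a Chebyshev system if no nontrivial linear combination has $k$ distinct zeros \citep{karlin1966}. Deducing identifiability from this property is a classical method \citep{lindsay1995}, and \citet{wu2020} use polynomial interpolation in a similar way to compare discrete distributions through their moments. The span of $1,x,x^n,(1-x)^n$ is also familiar from variable-degree splines \citep{costantini2000}. We claim no novelty for the method or for the zero count in this space. Our observation is that they apply to the TDBench statistics. We prove everything that we need.

\section{Identifiability of the Reliability Parameters}
\subsection{Problem formulation}
Fix an integer $n\ge3$; TDBench uses $n=4$. With conditionally independent views, parameters $(\theta,r,g)\in[0,1]^3$ produce the statistics
\begin{equation}\label{eq:system}
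\begin{aligned}
\RE&=\theta r^n+(1-\theta)g^n,\\
\VE&=\theta r+(1-\theta)g,\\
\MA&=\theta(1-r)^n+(1-\theta)(1-g)^n.
\end{aligned}
\end{equation}
A triple describes the distribution with weight $\theta$ at $r$ and weight $1-\theta$ at $g$. The relabeled triple $(1-\theta,g,r)$ describes the same distribution.

We call a triple \emph{ordered} if $0<\theta<1$ and $0\le g<r\le1$, and we call statistics \emph{valid} if an ordered triple produces them. For $n=4$ and fixed $\VE$, these notions give exactly the domain $\mathcal D_{\VE}$ and its image $\mathcal R_{\VE}$ in \citet{hou2025}. A solution is \emph{multiple} if the Jacobian of the right-hand side of \eqref{eq:system} with respect to $(\theta,r,g)$ is singular there.

\subsection{Reduction to counting zeros}\label{sec:zeros}
For real $a,b,c,d$, consider the test function
\[
F(x)=a+bx+cx^n+d(1-x)^n.
\]
Every solution of \eqref{eq:system} satisfies
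\begin{equation}\label{eq:test}
\boxed{\ \theta F(r)+(1-\theta)F(g)=a+b\,\VE+c\,\RE+d\,\MA.\ }
\end{equation}

\paragraph{Lemma (Two critical points).}
\emph{If $F'$ has three distinct zeros in $[0,1]$, then $b=c=d=0$.}

\medskip\noindent\textbf{Proof.}
By Rolle's theorem,
\[
F''(x)=n(n-1)(1-x)^{n-2}\left[c\Big(\frac{x}{1-x}\Big)^{n-2}+d\right]
\]
has two distinct zeros in $(0,1)$. Since $(x/(1-x))^{n-2}$ is strictly increasing there, $c=d=0$. Then $F'=b$, so $b=0$. \hfill$\square$

\subsection{Global uniqueness}\label{sec:unique}

\paragraph{Theorem (Global uniqueness).}
\emph{Let $n\ge3$, and let $(\RE,\VE,\MA)$ be produced by an ordered triple $(\theta,r,g)$. Then:}
\begin{itemize}
\item[(i)] \emph{The only solutions of \eqref{eq:system} in $[0,1]^3$ are $(\theta,r,g)$ and $(1-\theta,g,r)$.}
\item[(ii)] \emph{The solution $(\theta,r,g)$ is not multiple.}
\end{itemize}

\noindent\textbf{Proof.}
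(i) Let $(\tilde\theta,\tilde r,\tilde g)\in[0,1]^3$ be any solution, and choose four distinct points $x_1,\dots,x_4\in[0,1]$ that include $r,g,\tilde r,\tilde g$. If $F$ vanishes at all four, then $F'$ has three distinct zeros between them. The lemma gives $b=c=d=0$, and then $a=0$. Thus the linear map $(a,b,c,d)\mapsto(F(x_1),\dots,F(x_4))$ is injective, and hence onto $\mathbb R^4$.

For each $j$, take $F$ equal to $1$ at $x_j$ and $0$ at the other three points. By \eqref{eq:test}, both solutions put the same weight on $x_j$. They therefore describe the same distribution, which has exactly two atoms, so they agree up to relabeling.

(ii) If the Jacobian is singular, a nontrivial combination of its rows is zero. That is, for some $(b,c,d)\ne0$, the gradient of the left side of \eqref{eq:test} vanishes:
\[
\big(F(r)-F(g),\ \theta F'(r),\ (1-\theta)F'(g)\big)=(0,0,0).
\]
Then $F'$ vanishes at $g$, at $r$, and, by Rolle's theorem, at a point strictly between them. This contradicts the lemma. \hfill$\square$

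\subsection{Relation to the discriminant locus}\label{sec:locus}
The theorem of \citet{hou2025} takes $n=4$ and fixes $\VE\in(0,1)$. It refers to a cubic $P$ in $g$, its discriminant $\Delta$, and the set $\Sigma$ of valid pairs $(\RE,\MA)$ with $\Delta=0$. It makes three assertions:
\begin{itemize}
\item[(a)] Outside $\Sigma$, the solution is unique up to relabeling, and $\Delta<0$.
\item[(b)] On $\Sigma$, there is a multiple solution or there are three distinct solutions.
\item[(c)] The set $\Sigma$ is null, so almost all valid statistics identify the parameters.
\end{itemize}
Our theorem gives the uniqueness in (a) and (c) at every valid point, whatever $\Sigma$ may be. It also shows that neither event in (b) ever occurs. The remaining clauses concern $P$, which is not written out and can be read in two ways.

\paragraph{A cubic that encodes the ordered solutions.}
The role of $P$ in the original argument is that its roots between $0$ and $\VE$ correspond to the ordered solutions. If $(\theta^\star,r^\star,g^\star)$ is the unique ordered solution, then $P(g)=(g-g^\star)(g^2+1)$ has this property. Its coefficients are algebraic in the statistics, by Appendix~\ref{app:cubic}. For this choice $\Delta=-4(1+(g^\star)^2)^2<0$, so $\Sigma$ is empty and (a)--(c) hold as stated.

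\paragraph{A cubic obtained by elimination.}
A polynomial derived from \eqref{eq:system} by substitution and by clearing the denominators $r-g$ and $\VE-g$ vanishes at every real solution with $g<\VE<r$, including those outside $[0,1]^3$. Appendix~\ref{app:cubic} shows that any real cubic with this property has $\Delta\ge0$ for all valid $(\RE,\MA)$ off one line. Under this reading the clause $\Delta<0$ is false and has to be dropped. The identifiability conclusion is unaffected.

\section{Discussion}
\paragraph{Number of Views}
The hypothesis $n\ge3$ is necessary. For $n=2$, the ordered triples $(\frac12,\frac34,\frac14)$ and $(\frac15,1,\frac38)$ both give $\VE=\frac12$ and $\RE=\MA=\frac5{16}$. They also give equal statistics for $n=1$.

\paragraph{Limitations}
Like the original theorem, ours concerns exact statistics of a nondegenerate mixture. If $r=g$ then $\theta$ is arbitrary, and if $\theta\in\{0,1\}$ then one accuracy is arbitrary. Empirical statistics need not be valid. We do not study sampling error, or whether a given model answers rotated views independently.

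\section{Conclusion}
We showed that the three TDBench statistics determine every nondegenerate two-component mixture up to relabeling, for any number $n\ge3$ of conditionally independent views. The proof rests on one fact: a nontrivial combination of $x^{n-2}$ and $(1-x)^{n-2}$ has at most one zero in $(0,1)$. This replaces the elimination, discriminant and continuity steps, and it removes the exceptional set.

\appendix
\section{An Explicit Cubic for Four Views}\label{app:cubic}
This appendix supports Section~\ref{sec:locus}. Following \citet{pearson1894}, who treated normal mixtures, we use the product of the centered component means as the unknown, up to sign.

\subsection{Elimination to the variance}
Let $n=4$, and compute from the statistics
\begin{gather*}
m=\VE,\qquad t=m-\tfrac12,\qquad p=\tfrac32+3t^2,\\
A=\RE-m^4,\qquad B=\MA-(1-m)^4,\qquad C=\frac{A-B}{4},\qquad K=\frac{A+B}{2}+2tC.
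\end{gather*}
Consider real numbers $g<m<r$, not necessarily in $[0,1]$, and put $v=(r-m)(m-g)$ and $\delta=r+g-2m$. This is a bijection onto the pairs with $v>0$ and $\delta\in\mathbb R$. Its inverse, together with the weight forced by the equation for $\VE$, is
\begin{equation}\label{eq:recover}
r=m+\frac{\delta+\sqrt{\delta^2+4v}}{2},\qquad
g=m+\frac{\delta-\sqrt{\delta^2+4v}}{2},\qquad
\theta=\frac{m-g}{r-g}\in(0,1).
\end{equation}
Let $Y$ equal $r-m$ with probability $\theta$ and $g-m$ otherwise. Then $\E Y=0$ and $Y^2=\delta Y+v$, so $\E Y^2=v$, $\E Y^3=\delta v$ and $\E Y^4=\delta^2v+v^2$. Expanding $\E(m+Y)^4$ and $\E(1-m-Y)^4$ turns the equations for $\RE$ and $\MA$ into
\[
A=v\big(6m^2+4m\delta+\delta^2+v\big),\qquad
B=v\big(6(1-m)^2-4(1-m)\delta+\delta^2+v\big).
\]
With $e=\delta+3t=r+g-1+t$, these are equivalent to
\begin{equation}\label{eq:CK}
C=ve,\qquad K=v(p+e^2+v).
\end{equation}
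Hence the real solutions of \eqref{eq:system} with $g<m<r$ correspond bijectively to the positive roots $v$ of
\[
Q(w)=w^3+pw^2-Kw+C^2,
\]
through $\delta=C/v-3t$ and \eqref{eq:recover}.

\subsection{The roots of the cubic}

\paragraph{Proposition (Closed form).}
\emph{For $n=4$ and valid statistics, $Q$ has real roots $v_3<0\le v_2<v_1$. The largest root $v_1$ gives the ordered solution, and $v_2>0$ if $C\ne0$.}

\medskip\noindent\textbf{Proof.}
Let $v$ and $e$ belong to the ordered solution. By \eqref{eq:CK},
\[
Q(w)=(w-v)\,q(w),\qquad q(w)=w^2+(p+v)w-ve^2.
\]
Since $|r+g-1|\le1$, we have $e^2\le(1+|t|)^2=p-2(|t|-\frac12)^2\le p$. Thus
\[
q(0)=-ve^2\le0<v(2v+p-e^2)=q(v).
\]
So $q$ has a root $v_2\in[0,v)$, which is positive if $C=ve\ne0$. Its other root is $v_3=-(p+v)-v_2<0$. \hfill$\square$

\paragraph{Corollary (Sign of the discriminant).}
\emph{Let $n=4$, and take valid statistics with $C\ne0$. If a real cubic $P$ vanishes at the $g$-coordinate of every real solution of \eqref{eq:system} with $g<m<r$, then its discriminant is nonnegative.}

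\medskip\noindent\textbf{Proof.}
The roots $v_1$ and $v_2$ give two distinct such solutions. Each satisfies
\[
\frac{r^4-g^4}{r-g}=\frac{\RE-g^4}{m-g}.
\]
For fixed $g$, the left side is strictly increasing in $r>g$, because $x^4$ is strictly convex on $\mathbb R$. The two solutions therefore have different values of $g$. A real cubic with two distinct real roots has only real roots, so its discriminant is nonnegative. \hfill$\square$

\paragraph{Remark (An example).}
For fixed $m$, the excluded case $C=0$ is a line in the $(\RE,\MA)$-plane. For a point off this line, take $(\theta,r,g)=(\frac13,1,\frac14)$. Then $(\RE,\VE,\MA)=(\frac{43}{128},\frac12,\frac{27}{128})$, $C=\frac1{32}$, and
\[
Q(w)=\big(w-\tfrac18\big)\big(w^2+\tfrac{13}{8}w-\tfrac1{128}\big).
\]
The root $\frac18$ returns the true parameters. The other positive root gives $g\approx0.4993$ and $r\approx7.02$. This second solution satisfies all three equations and has $g\in(0,\VE)$. It is excluded only by the constraint $r\le1$.

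\end{document}
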